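# A short proof of the minimax rate for density-dependent elliptic energies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schubr determined the minimax rate for estimating energies built from the inverse of $-\operatorname{div}(f\nabla)$, given $n$ independent draws from a density $f$ in a Hölder ball of known smoothness $s$, bounded away from zero. We give a shorter proof of his general theorem. The root mean squared error is $O(n^{-\min(1/2,4s/(4s+d))})$, and estimation is efficient for $s>d/4$. If the local symbol of the energy is nonzero at some interior point, the rate is sharp, and at $s=d/4$ a uniform centered Gaussian limit with bounded scale is impossible. The upper bound uses the $L^4$ Helmholtz estimate for the background Laplacian and one estimator formula for all $s$. The lower bound perturbs the density by Laplacians of bumps. Both arguments work on every smooth compact connected Riemannian manifold, with or without boundary. This removes the restriction of the general lower bound to the torus and the requirement that the source fields be tangent to the boundary.

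**Keywords.** Minimax rates, elliptic energies, effective conductivity, inverse diffusion metric, higher-order influence functions.

**MSC 2020.** Primary 62G05, 62G20. Secondary 62C20, 35J15.

## 1 Introduction

The effective conductivity of a periodic medium and the inverse diffusion metric both have the form $\langle \ell(f),A_f^{-1}\ell(f)\rangle$, where $A_f=-\operatorname{div}(f\nabla)$ and $f$ is the sampling density. The main theorem of Schubr [9, Theorems 1 and 2] shows that such energies, when nondegenerate, have the same minimax rate on the torus as $\int f^2$. This article reproves that theorem in full.

**The question.** The proof in [9], the only earlier one we know, has three substantial parts.

- Uniform elliptic bounds come from reflection at the boundary, mollification, $W^{1,t}$ theory for VMO coefficients, Schauder theory and the De Giorgi–Nash–Moser estimate.
- The quadratic and cubic terms of the energy are written out. They are estimated through an explicit U-statistic kernel and square-function bounds, with different estimators above and below $s=d/4$.
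- The lower bound uses anisotropic templates under moment conditions solved cell by cell. A separate argument handles the inverse diffusion metric on manifolds.

We ask how much of this structure the result requires.

**Answer.** The upper bound needs one property of the energy: its gradient depends smoothly on the density, as a map from $L^\infty$ to $L^2$. The lower bound also needs the second derivative at the uniform density, evaluated on Laplacians. Theorems 1 and 2 below contain all conclusions of [9, Theorems 1 and 2], under weaker hypotheses and with an explicit remainder. Part II recovers the estimation results for the two instances [9, Theorems 4–6]. We do not treat the testing results of [9].

**Method.** There are three steps.

1. The Fredholm alternative shows that $A_f$ is invertible on mean-zero $W^{1,4}$ whenever $f$ is positive and continuous. Inversion is smooth and the density class is relatively compact, so all derivative bounds follow at once (Section 3).
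2. In second moments, the noise of a histogram-type estimator with $K$ cells acts as if its supremum were $\sqrt{K/n}$, even when $K\gg n$ (Section 4). The derivatives of the energy can therefore be treated as arbitrary bounded multilinear forms, and no formula for them is needed (Section 5).
3. For a perturbation $\Delta v$, the linearized elliptic equation has a local solution up to lower-order terms. The second variation becomes an integral over the support of $v$, so disjoint bumps contribute additively to leading order, whatever their signs (Section 6).

**Relation to the literature.** The threshold $d/4$ goes back to Bickel and Ritov [1] and Birgé and Massart [2], and efficient estimation above it to Laurent [7]. Cubic corrections below the threshold appear in Kerkyacharian and Picard [5], Robins et al. [8] and Tchetgen et al. [14]. Feeding independent subsamples into the slots of a Taylor form is the scheme of Koltchinskii and Li [6]; see also Chang and Kuchibhotla [3]. Their bounds involve the Banach norm of the noise. For the supremum norm and $K\gg n$ that is too large here, and Lemma 4 replaces it.

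From [9] we keep the projection of the pilot onto the class, the use of piecewise polynomials, and the corrections that leave one slot unprojected. We also keep its comparison of probabilities at $s=d/4$. The sign mixture is classical [2, 4]. The sign averaging in Lemma 4 is the parallelogram law, a standard device in Banach space theory; Rademacher sums also enter [9], through Khintchine's inequality in $L^4$. Lemma 3 is a form of the usual freezing of coefficients. That the second variation is governed by a symbol is known from [9] and from small-amplitude homogenization [13].

# Part I. The general theorem

## 2 Setting

Let $\mathcal X$ be a smooth compact connected Riemannian manifold of dimension $d$ and unit volume, whose boundary is smooth or empty. The flat torus is an example. Integrals are against volume, and $P_fv=\int fv$.

Fix $s>0$, $0<m<1<M$ and $B>\|1\|_{C^s}$. The class $\mathcal F_s$ consists of the densities with $m\le f\le M$ and $\|f\|_{C^s}\le B$. The Hölder norm is computed in a fixed finite atlas; for integer $s$ it bounds the derivatives of order at most $s$. The class is convex and, by the Arzelà–Ascoli theorem, relatively compact in $C(\mathcal X)$. A density is *interior* if the defining inequalities are strict. We observe $n\ge4$ independent draws $X_1,\dots,X_n$ from $f\in\mathcal F_s$.

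Fix a nonzero symmetric $r\times r$ matrix $\Gamma$, smooth vector fields $V_i$ and smooth functions $w_i$, for $1\le i\le r$. No boundary condition is placed on $V_i$. Define
$$(A_fu)(\zeta)=\int f\,\nabla u\cdot\nabla\zeta,\qquad \ell_i(f)(\zeta)=-\int fV_i\cdot\nabla\zeta+\int f(w_i-P_fw_i)\zeta. \tag{1}$$
Let $\phi_i^f\in H^1$ be the solution of $A_f\phi_i^f=\ell_i(f)$ with $\int\phi_i^f=0$. The energy is
$$\Phi(f)=\sum_{i,j}\Gamma_{ij}\,\ell_i(f)(\phi_j^f).$$
Put
$$g_f=\sum_{i,j}\Gamma_{ij}\Big[-2V_i\cdot\nabla\phi_j^f-\nabla\phi_i^f\cdot\nabla\phi_j^f+2(w_i-P_fw_i)\phi_j^f-2w_iP_f\phi_j^f\Big],\qquad \psi_f=g_f-P_fg_f. \tag{2}$$
The function $g_f$ differs by a constant from $\tilde\psi_f$ of [9], so $\psi_f$ is the influence function used there.

**Local symbol.** By interior regularity for the Laplacian, the fields $G_i=V_i+\nabla\phi_i^1$ are smooth in the interior of $\mathcal X$. The energy is *nondegenerate* if
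$$\sigma(x_0,e)=\sum_{i,j}\Gamma_{ij}\,(e\cdot G_i(x_0))(e\cdot G_j(x_0))\ne0$$
for some interior point $x_0$ and some tangent vector $e$ at $x_0$.

Write
$$\gamma=\frac{4s}{4s+d},\qquad \mathcal R_n(s)=\inf_{\widehat\Phi}\sup_{f\in\mathcal F_s}\big(\mathbb E_f|\widehat\Phi-\Phi(f)|^2\big)^{1/2}.$$
Thus $\gamma>1/2$ exactly when $s>d/4$. Constants $c,C>0$ depend only on the fixed data above.

**Theorem 1 (upper bound).** *For every $s>0$ there is an estimator such that*
$$\sup_{f\in\mathcal F_s}\Big(\mathbb E_f\Big|\widehat\Phi-\Phi(f)-\frac1n\sum_{i=1}^n\psi_f(X_i)\Big|^2\Big)^{1/2}\le C\big(n^{-\gamma}+n^{-1/2-\gamma/4}\big), \tag{3}$$
*and $\mathcal R_n(s)\le Cn^{-\min(1/2,\gamma)}$. If $s>d/4$, the estimator is thus asymptotically linear, uniformly over $\mathcal F_s$. In that case it is regular, $\sqrt n(\widehat\Phi-\Phi(f))$ converges in law to $N(0,\operatorname{Var}_f\psi_f)$, and this variance has a consistent estimator. At interior densities $\psi_f$ is the canonical gradient of $\Phi$.*

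**Theorem 2 (lower bound and critical calibration).** *Suppose the energy is nondegenerate. Then $\mathcal R_n(s)\ge cn^{-\min(1/2,\gamma)}$ for every $s>0$.*

*Suppose also that $s=d/4$, and let $\mathcal G$ be the intersection of $\mathcal F_s$ with any $L^\infty$ neighborhood of $1$. Take any estimators $\widehat\Phi$ and any scales $0<\omega_n\le\bar\omega$, where $\bar\omega$ is a constant and $\omega_n$ may depend on $f$ and on the data. Then the Kolmogorov distance from $\sqrt n(\widehat\Phi-\Phi(f))/\omega_n$ to $N(0,1)$ does not tend to zero uniformly over $\mathcal G$.*

## 3 Smoothness of the energy

We quote one global elliptic estimate, which involves no unknown coefficient.

**Helmholtz estimate.** *If $F$ is an $L^4$ vector field and $u\in H^1$ satisfies $\int\nabla u\cdot\nabla\zeta=\int F\cdot\nabla\zeta$ for all $\zeta\in H^1$, then $\|\nabla u\|_4\le C\|F\|_4$.*

On the torus this is the $L^4$ boundedness of the Riesz transforms. For closed manifolds see [11], and for manifolds with boundary see [10] or [12, Appendix B]. The nonorientable case follows by lifting to the orientation cover, and the case $d=1$ is immediate.

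Let $W$ be the mean-zero subspace of $W^{1,4}$, normed by $\|\nabla u\|_4$. Let $Y$ be the dual of the mean-zero subspace of $W^{1,4/3}$, normed by $\|\nabla\zeta\|_{4/3}$. By the Hahn–Banach theorem every element of $Y$ has the form $\zeta\mapsto\int F\cdot\nabla\zeta$ with $F\in L^4$. The Helmholtz estimate therefore says that $A_1:W\to Y$ is an isomorphism.

For any $f\in L^\infty$, density or not, (1) defines an element $\ell_i(f)\in Y$ and an operator $A_f:W\to Y$ of norm at most $\|f\|_\infty$.

**Lemma 3.** *The functional $\Phi$ extends smoothly to an open subset of $L^\infty$ containing all positive continuous functions. There $D\Phi(f)[h]=\int g_fh$, and $f\mapsto g_f$ is smooth with values in $L^2$. For $f,p\in\mathcal F_s$ and $1\le j\le4$,*
$$|D^j\Phi(f)[h_1,\dots,h_j]|\le C\|h_1\|_2\prod_{k=2}^j\|h_k\|_\infty, \tag{4}$$
$$\|\psi_f\|_2\le C,\qquad \|\psi_f-\psi_p\|_2\le C\|f-p\|_\infty. \tag{5}$$

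*Proof. Invertibility.* Let $f$ be positive and continuous. Choose a smooth $\theta>0$ with $\|f\theta-1\|_\infty<\|A_1^{-1}\|^{-1}$. Then $A_{f\theta}=A_1+A_{f\theta-1}$ is invertible. For $z\in W$,
$$A_f(\theta z)(\zeta)=(A_{f\theta}z)(\zeta)+\int fz\,\nabla\theta\cdot\nabla\zeta .$$
The last term is a compact operator from $W$ to $Y$, by Rellich's theorem.

If $A_f(\theta z)=0$, testing with $\theta z-\int\theta z$ shows that $\theta z$ is constant. Since $\int z=0$ and $\theta>0$, this forces $z=0$. By the Fredholm alternative $z\mapsto A_f(\theta z)$ maps onto $Y$, and hence so does $A_f:W\to Y$. The same test shows that $A_f$ is injective on $W$. So $A_f$ is an isomorphism.

*Smoothness.* The set of $f\in L^\infty$ for which $A_f$ is invertible is open. On it $\phi_i^f=A_f^{-1}\ell_i(f)\in W$ is a smooth function of $f$, because $A_f$ is linear in $f$, $\ell_i(f)$ is polynomial in $f$, and inversion is smooth. For $f\in\mathcal F_s$ this is the $H^1$ solution of Section 2, by uniqueness.

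Differentiating $A_f\phi_j^f=\ell_j(f)$ in direction $h$ gives
$$A_f\dot\phi_j=D\ell_j(f)[h]-A_h\phi_j^f. \tag{6}$$
Since $\ell_i(f)(\dot\phi_j)=(A_f\dot\phi_j)(\phi_i^f)$ and $\Gamma$ is symmetric,
$$D\Phi(f)[h]=\sum_{i,j}\Gamma_{ij}\Big[2\,D\ell_i(f)[h](\phi_j^f)-\int h\,\nabla\phi_i^f\cdot\nabla\phi_j^f\Big]=\int g_fh .$$
Formula (2) is a continuous polynomial map from $(f,\phi_1^f,\dots,\phi_r^f)\in L^\infty\times W^r$ to $L^2$, because a product of two $L^4$ functions lies in $L^2$. Hence $f\mapsto g_f$ is smooth.

*Uniformity.* The closure of $\mathcal F_s$ is a compact set of positive continuous functions, so each derivative of $g$ is bounded on it. The identity
$$D^j\Phi(f)[h_1,\dots,h_j]=\int h_1\,D^{j-1}g(f)[h_2,\dots,h_j] \tag{7}$$
gives (4). The bounds on $g$ and $Dg$, with the convexity of $\mathcal F_s$, give (5). □

## 4 Approximation and sign averaging

**Approximation operators.** Cover $\mathcal X$ by finitely many closed coordinate cubes. Given $K\ge1$, divide each into $\lceil K^{1/d}\rceil^d$ equal cells $Q$. Each point lies in a bounded number of cells. Choose a Borel partition $(E_Q)$ of $\mathcal X$ with $E_Q\subset Q$.

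On $Q$ write the volume as $\mathcal J\,dy$. Let $(\pi_{Q,\alpha})_\alpha$ be an orthonormal basis in $L^2(Q,dy)$ of the polynomials of degree at most $s$, obtained by rescaling a fixed basis on the unit cube. For $\nu=(Q,\alpha)$ put
$$e_\nu=1_{E_Q}\pi_{Q,\alpha},\qquad \lambda_\nu=1_Q\,\pi_{Q,\alpha}/\mathcal J,\qquad S_Kh=\sum_\nu e_\nu\int\lambda_\nu h .$$
The same formula defines $S_K$ on finite signed measures. We identify a function $h$ with the measure having density $h$.

There are $O(K)$ indices. Scaling and bounded overlap give
$$\sum_\nu|e_\nu|\le C\sqrt K,\qquad |\lambda_\nu|\le C\sqrt K,\qquad \Big\|\sum_\nu c_\nu\lambda_\nu\Big\|_2^2\le C\sum_\nu c_\nu^2. \tag{8}$$
On $E_Q$, the function $S_Kh$ is the polynomial projection of $h|_Q$. This projection fixes Taylor polynomials and, by scaling, is uniformly bounded on $L^2(Q)$ and $L^\infty(Q)$. Therefore
$$\|S_K\|_{L^2\to L^2}+\|S_K\|_{L^\infty\to L^\infty}\le C,\qquad \|h-S_Kh\|_\infty\le CK^{-s/d}\|h\|_{C^s}. \tag{9}$$

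Let $\mathbb P$ be the empirical measure of $N$ independent draws from $f\in\mathcal F_s$. For every $u\in L^2$,
$$\mathbb E\,|(\mathbb P-P_f)u|^2\le M\|u\|_2^2/N. \tag{10}$$

**Lemma 4.** *Let $\xi=S_K(\mathbb P-f)$. For every Hilbert space $H$ and every bounded linear map $L:L^\infty\to H$,*
$$\mathbb E\|L\xi\|_H^2\le C\|L\|^2K/N .$$

*Proof.* Write $\xi=\sum_\nu Z_\nu e_\nu$ with $Z_\nu=(\mathbb P-P_f)\lambda_\nu$. By (10) and (8), $\mathbb E(\sum c_\nu Z_\nu)^2\le CN^{-1}\sum c_\nu^2$ for all real $c_\nu$. Apply this to each coordinate of $L\xi$ in an orthonormal basis of the span of the $Le_\nu$. With independent uniform signs $\epsilon_\nu$,
$$\mathbb E\|L\xi\|_H^2\le\frac CN\sum_\nu\|Le_\nu\|_H^2=\frac CN\,\mathbb E\Big\|L\sum_\nu\epsilon_\nu e_\nu\Big\|_H^2\le\frac CN\|L\|^2K .$$
The last step uses the first bound in (8). □

## 5 Cubic correction and the upper bound

Put
$$K=n^{1-\gamma},\qquad \eta=K^{-s/d}=n^{-\gamma/4},\qquad\text{so that}\qquad \eta^4=K/n=n^{-\gamma}.$$
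The pilot has resolution $K$, the quadratic term has resolution $K_2=K^2$, and the cubic term has resolution $K_3=K^{3/2}$. Let $\mathbb P_0,\dots,\mathbb P_3$ be the empirical measures of four disjoint groups of $N=\lfloor n/4\rfloor$ observations.

**Pilot.** Fix a finite $\eta$-net of $\mathcal F_s$ in supremum norm, contained in $\mathcal F_s$. Let $p$ be the first net point nearest to $S_K\mathbb P_0$, and put $a=f-p$. Then $\|a\|_\infty\le2\|S_K\mathbb P_0-f\|_\infty+\eta$.

By (8) and Bernstein's inequality, each coefficient $(\mathbb P_0-P_f)\lambda_\nu$ exceeds $\eta/\sqrt K$ in absolute value with probability at most
$$2\exp(-cN\eta^2/K)\le2\exp(-cn^{\gamma/2}).$$
If none of the $O(K)$ coefficients does, (8) and (9) give $\|a\|_\infty\le C\eta$. Since $\|a\|_\infty\le M$ always,
$$\sup_{f\in\mathcal F_s}\mathbb E_f\|a\|_\infty^8\le C\eta^8. \tag{11}$$

**Estimator.** Let $T_j=D^j\Phi(p)$ and $\hat a_k=\mathbb P_k-p$. In the term of order $j\in\{2,3\}$ write $S=S_{K_j}$ and $\hat b_k=S\hat a_k$. Define
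$$\widehat T_1=T_1[\hat a_1],\qquad \widehat T_2=T_2[2\hat a_1-\hat b_1,\hat b_2],\qquad \widehat T_3=T_3[3\hat a_1-2\hat b_1,\hat b_2,\hat b_3],$$
$$\widetilde\Phi=\Phi(p)+\widehat T_1+\tfrac12\widehat T_2+\tfrac16\widehat T_3 .$$
A measure in the first slot is interpreted through (7), by integrating the $L^2$ function $D^{j-1}g(p)[\cdots]$ against it. Only finitely many pilots $p$ and basis functions $e_\nu$ occur. We fix Borel versions of the corresponding functions once and extend multilinearly.

Until the paragraph on rates, all expectations are conditional on $p$.

**Bias.** Put $b=Sa$ and $u=ja-(j-1)b$. By independence, $\widehat T_2$ has mean $T_2[u,b]$ and $\widehat T_3$ has mean $T_3[u,b,b]$. The forms are symmetric, so
$$T_2[a,a]-T_2[u,b]=T_2[a-b,a-b],$$
$$T_3[a,a,a]-T_3[u,b,b]=T_3[a+2b,a-b,a-b].$$
Since $\|a\|_{C^s}\le2B$, (9) gives $\|b\|_\infty\le C\|a\|_\infty$ and $\|a-b\|_\infty\le CK_j^{-s/d}$. Here $K_2^{-s/d}=\eta^2$ and $K_3^{-s/d}=\eta^{3/2}$. The segment from $p$ to $f$ lies in $\mathcal F_s$, so Taylor's formula and (4) yield
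$$|\mathbb E\widetilde\Phi-\Phi(f)|\le C\big(\|a\|_\infty^4+\eta^4+\eta^3\|a\|_\infty\big). \tag{12}$$

**Variance.** Put $\tau_j^2=\|a\|_\infty^2+K_j/N$. We claim that
$$\operatorname{Var}\widehat T_j\le C\tau_j^{2(j-1)}/N,\qquad j=2,3. \tag{13}$$

Take $j=3$. Let $\xi_k=\hat b_k-b=S(\mathbb P_k-f)$, and let $\Lambda=D^2g(p)$, a bounded bilinear map $L^\infty\times L^\infty\to L^2$. Replace the three random arguments by their means one at a time. Using (7) and the symmetry of $T_3$,
$$\begin{aligned}\widehat T_3-T_3[u,b,b]={}&(\mathbb P_1-P_f)\,(3I-2S^*)\Lambda(\hat b_2,\hat b_3)\\&+(\mathbb P_2-P_f)\,S^*\Lambda(u,\hat b_3)+(\mathbb P_3-P_f)\,S^*\Lambda(u,b),\end{aligned}$$
where $S^*h=\sum_\nu\lambda_\nu\int e_\nu h$. In each term the empirical measure is independent of the function it integrates. By (9) and (10), each term has mean square at most $CN^{-1}\mathbb E\|\Lambda(h,h')\|_2^2$, where $h,h'$ are its two independent arguments.

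Each argument is a fixed function of supremum norm at most $C\|a\|_\infty$, possibly plus some $\xi_k$. By Lemma 4, each therefore satisfies
$$\mathbb E\|Lh\|_H^2\le C\tau_3^2\|L\|^2$$
for every bounded linear map $L$ from $L^\infty$ to a Hilbert space $H$.

Apply this first to $h'$. It shows that the linear map $v\mapsto\Lambda(v,h')$ has norm at most $C\tau_3$ from $L^\infty$ to the Hilbert space of square-integrable $L^2$-valued functions of $h'$. Applying it to $h$ with this map gives $\mathbb E\|\Lambda(h,h')\|_2^2\le C\tau_3^4$. This proves (13) for $j=3$.

For $j=2$ take $\Lambda=Dg(p)$. Then
$$\widehat T_2-T_2[u,b]=(\mathbb P_1-P_f)(2I-S^*)\Lambda(\hat b_2)+(\mathbb P_2-P_f)S^*\Lambda(u),$$
and one application of Lemma 4 proves (13).

Finally, the linear term satisfies
$$\widehat T_1-T_1[a]=\mathbb P_1\psi_f+(\mathbb P_1-P_f)(\psi_p-\psi_f).$$
By (5) and (10), the last summand has root mean square at most $Cn^{-1/2}\|a\|_\infty$.

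**Rates.** We have $\sqrt{K_2}/n=\eta^4$ and $K_3/n^{3/2}=\eta^6$. Hence the conditional root mean square of $\widetilde\Phi-\Phi(f)-\mathbb P_1\psi_f$ is at most
$$C\big(\|a\|_\infty^4+\eta^3\|a\|_\infty+\eta^4+n^{-1/2}\|a\|_\infty\big).$$
By (11), its unconditional root mean square is at most $C(\eta^4+n^{-1/2}\eta)$.

Let $\widehat\Phi$ be the average of $\widetilde\Phi$ over the four cyclic relabelings of the groups. Its linear term is the mean of $\psi_f$ over $4N\ge n-3$ observations. This differs from the full sample mean by $O(1/n)$ in root mean square, which proves (3). The risk bound follows because $\|\psi_f\|_2\le C$.

**Efficiency.** Let $s>d/4$, so that the right side of (3) is $o(n^{-1/2})$. Suppose $f_n\to f$ in $L^2$, with $f_n,f\in\mathcal F_s$. By relative compactness the convergence is uniform, so $\psi_{f_n}\to\psi_f$ in $L^2$ by (5). In particular the functions $\psi_{f_n}^2$ are uniformly integrable. Lindeberg's theorem and (3) give
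$$\sqrt n\,(\widehat\Phi-\Phi(f_n))\Rightarrow N(0,P_f\psi_f^2)\qquad\text{under }f_n .$$
This proves both asymptotic normality and regularity. By (5), $|P_p\psi_p^2-P_f\psi_f^2|\le C\|a\|_\infty$, so $P_p\psi_p^2$ estimates the variance consistently.

Now let $f_t\in\mathcal F_s$ be a path through $f$ that is differentiable in quadratic mean with score $\kappa$. Then $f_t\to f$ uniformly, as above. Factoring $f_t-f=(\sqrt{f_t}-\sqrt f)(\sqrt{f_t}+\sqrt f)$ gives $(f_t-f)/t\to\kappa f$ in $L^2$. By (4) with $j=2$,
$$\Phi(f_t)-\Phi(f)=t\,P_f(\psi_f\kappa)+o(t).$$
At an interior density, the paths $f+th$ with $h$ smooth and $\int h=0$ have scores $h/f$, which are dense in $L_0^2(f)$. Hence $\psi_f$ is the canonical gradient. This proves Theorem 1. □

## 6 Lower bounds and critical calibration

Fix an interior point $x_0$ at which the symbol is nonzero. Choose a chart with $x_0$ at the origin, and a closed coordinate ball about $x_0$ contained in the interior of $\mathcal X$. Define the second-order operator
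$$\Sigma v=\sum_{i,j}\Gamma_{ij}\,G_i\cdot\nabla(G_j\cdot\nabla v).$$
Its principal symbol is $\sigma$.

**Lemma 5.** *If $v$ is smooth and supported in this ball, then*
$$\tfrac12D^2\Phi(1)[\Delta v,\Delta v]=\int\Delta v\;\Sigma v+O\big(\|v\|_{H^1}\|v\|_{H^2}\big).$$

*Proof.* Put $a=\Delta v$, and let $\dot\phi_j$ be the derivative of $\phi_j^f$ at $f=1$ in direction $a$. On mean-zero test functions, (6) reads
$$A_1\dot\phi_j=\operatorname{div}(aG_j)+a\,(w_j-P_1w_j).$$
Hence $z_j=\dot\phi_j+G_j\cdot\nabla v$ satisfies
$$A_1z_j=\big[G_j\cdot\nabla\Delta v-\Delta(G_j\cdot\nabla v)\big]+(\operatorname{div}G_j+w_j-P_1w_j)\,\Delta v .$$
The third derivatives in the bracket cancel, so the right side is a second-order operator with smooth coefficients applied to $v$. Test with $z_j-\int z_j$, integrate by parts once and use Poincaré's inequality. This gives $\|\nabla z_j\|_2\le C\|v\|_{H^1}$, and therefore also $\|\dot\phi_j\|_2\le C\|v\|_{H^1}$.

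Differentiating (2) gives
$$Dg(1)[a]=2\sum_{i,j}\Gamma_{ij}\Big[-G_i\cdot\nabla\dot\phi_j+(w_i-P_1w_i)\dot\phi_j-\phi_j^1\int aw_i-w_i\int a\phi_j^1\Big].$$
The last three terms have $L^2$ norm $O(\|v\|_{H^1})$; for the two integrals, integrate by parts once. In the first term substitute $\dot\phi_j=z_j-G_j\cdot\nabla v$. Multiplying by $a/2$ and integrating proves the lemma. □

**Template.** Let $\Delta_y$ and $\Sigma_y$ be the constant-coefficient operators on $\mathbb R^d$ obtained by freezing the principal parts of $\Delta$ and $\Sigma$ at the coordinate point $y$. Both are nonzero at $y=0$.

Put $k=\lceil s\rceil$. The operator $\partial_1^{2k}\Delta_0\Sigma_0$ is symmetric and nonzero. By polarization, its quadratic form is nonzero at some $\beta_0\in C_c^\infty((0,1)^d)$. With $\beta=\partial_1^k\beta_0$, the smooth function
$$q(y)=\mathcal J(y)\int_{\mathbb R^d}(\Delta_y\beta)(\Sigma_y\beta)\,dz$$
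therefore has $q(0)\ne0$. Changing the signs of $\Gamma$ and of the estimator if necessary, we may assume that $q>0$ on a small coordinate cube $E=[0,\delta]^d$ inside the ball.

Divide $E$ into equal cubes of side $h\le1$, with corners $y_\nu$. For signs $\epsilon_\nu$ set
$$v_\nu=\rho h^{s+2}\beta\Big(\frac{y-y_\nu}h\Big),\qquad a_\nu=\Delta v_\nu,\qquad v=\sum_\nu\epsilon_\nu v_\nu,\qquad f_\epsilon=1+\Delta v .$$
The $a_\nu$ have disjoint supports and integral zero. For each integer $i\ge0$ we have $\|v\|_{C^i}\le C_i\rho h^{s+2-i}$. Interpolating between consecutive integers gives $\|\Delta v\|_{C^s}\le C\rho$. Fix $\rho>0$ so small that $f_\epsilon\in\mathcal F_s$ for all $h$ and $\epsilon$.

**Signed gap.** Expand $\Phi(f_\epsilon)-\Phi(1)$ to second order.

- The linear term is $\int g_1\Delta v=\int v\,\Delta g_1$. Since $g_1$ is smooth on $E$ and $\beta=\partial_1^k\beta_0$, integrating by parts $k$ more times bounds it by $Ch^{s+2+k}=o(h^{2s})$.
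- By Lemma 5, disjointness of supports and rescaling in each cube, the quadratic term is $\rho^2h^{2s+d}\sum_\nu q(y_\nu)+O(h^{2s+1})$.
- By (4), the remainder is $O(h^{3s})$.

Thus, uniformly in the signs,
$$h^{-2s}\big(\Phi(f_\epsilon)-\Phi(1)\big)\longrightarrow\rho^2\int_Eq\,dy>0\qquad(h\to0). \tag{14}$$

**Mixture.** Let $\mathsf P$ be the law of the sample under $f=1$, and let $\mathsf Q$ be its law under $f_\epsilon$ averaged over uniform signs. There are $O(h^{-d})$ cubes, and $\|a_\nu\|_2^2\le Ch^{2s+d}$. Hence
$$1+\chi^2(\mathsf Q,\mathsf P)=\mathbb E_{\epsilon,\epsilon'}\Big(1+\sum_\nu\epsilon_\nu\epsilon'_\nu\|a_\nu\|_2^2\Big)^n\le\prod_\nu\cosh\big(n\|a_\nu\|_2^2\big)\le\exp\big(Cn^2h^{4s+d}\big).$$
For fixed $t\in(0,1]$, let $h$ be the largest side of the form $\delta/J$, $J\in\mathbb N$, not exceeding $tn^{-2/(4s+d)}$. For large $n$, with $c$ and $C$ independent of $t$,
$$\min_\epsilon\Phi(f_\epsilon)-\Phi(1)\ge ct^{2s}n^{-\gamma},\qquad \operatorname{TV}(\mathsf Q,\mathsf P)\le Ct^{2s+d/2}. \tag{15}$$

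We use Le Cam's comparison. Suppose two mixtures are within total variation $1/2$, and the values of $\Phi$ on one exceed those on the other by at least $D$. Thresholding an estimator at the midpoint then errs with probability at least $1/4$ under some density, so $\mathcal R_n(s)\ge D/4$. A small fixed $t$ in (15) gives $\mathcal R_n(s)\ge cn^{-\gamma}$ for large $n$.

**Parametric bound.** By (14) we can fix one $f_*\in\mathcal F_s$ with $\Phi(f_*)>\Phi(1)$. Divide the segment from $1$ to $f_*$ into $L=\lceil C_0\sqrt n\rceil$ equal steps. Along some step, $\Phi$ increases by at least $(\Phi(f_*)-\Phi(1))/L$.

The product laws at the ends of that step have chi-square distance at most
$$\exp\big(n\|f_*-1\|_2^2/(mL^2)\big)-1,$$
which is at most $1$ for a large fixed $C_0$. Le Cam's comparison gives $\mathcal R_n(s)\ge cn^{-1/2}$ for every $n$. After decreasing $c$, the bound $cn^{-\gamma}$ also holds for every $n$.

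**Critical calibration.** Let $s=d/4$. In (15) the gap is then $ct^{d/2}n^{-1/2}$ and the total variation is at most $Ct^d$. The $f_\epsilon$ converge uniformly to $1$, so they lie in $\mathcal G$ for large $n$.

Suppose the uniform Gaussian limit held, and write $\mathcal N$ for the standard normal distribution function. Under $\mathsf P$, the event $\{\widehat\Phi\le\Phi(1)\}$ has probability $1/2+o(1)$. Under any $f_\epsilon$, it implies
$$\sqrt n\,(\widehat\Phi-\Phi(f_\epsilon))/\omega_n\le-ct^{d/2}/\bar\omega,$$
whether or not $\omega_n$ is random. Letting $n\to\infty$ gives
$$\tfrac12-\mathcal N(-ct^{d/2}/\bar\omega)\le Ct^d .$$
The left side has order $t^{d/2}$ as $t\to0$, so this fails for small $t$. This proves Theorem 2. □

# Part II. The two instances

## 7 The inverse diffusion metric

Let $u$ be smooth and nonconstant on $\mathcal X$. The inverse diffusion metric $F(f)$ is the energy with $r=1$, $\Gamma=1$, $V_1=0$ and $w_1=u$.

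**Corollary 6** ([9, Theorems 4 and 5])**.** *All conclusions of Theorems 1 and 2 hold for $F$, and $\operatorname{Var}_f\psi_f>0$ for every $f\in\mathcal F_s$.*

*Proof.* Since $-\Delta\phi_1^1=u-\int u\not\equiv0$, the field $G_1=\nabla\phi_1^1$ is nonzero at some interior point. So the energy is nondegenerate.

Write $\phi=\phi_1^f-P_f\phi_1^f$. Then
$$\psi_f=2(u-P_fu)\phi-|\nabla\phi|^2-F(f),$$
and $F(f)>0$ because the source is nonzero. If $\psi_f=0$ almost everywhere, then $|\phi|\ge c_1$ almost everywhere for some $c_1>0$. The truncation of $\phi$ at $\pm c_1$ is then an $H^1$ function with two possible values. It has zero gradient, so it is constant on the connected manifold $\mathcal X$. Thus $\phi$ has one sign, which contradicts $P_f\phi=0$. □

## 8 Effective conductivity

On the flat torus, the effective tensor $K_f$ is the symmetric matrix with
$$e^\top K_fe=\min_{\phi\in H^1}\int f\,|e+\nabla\phi|^2 .$$

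**Corollary 7** ([9, Theorem 6])**.** *For every nonzero symmetric $d\times d$ matrix $\Gamma$, the conclusions of Theorems 1 and 2 hold for $\operatorname{tr}(\Gamma K_f)$, with influence function $-\psi_f$, where $\psi_f$ is formed with $V_i$ the coordinate vector fields and $w_i=0$.*

*Proof.* With these sources, completing the square gives $\operatorname{tr}(\Gamma K_f)=\operatorname{tr}\Gamma-\Phi(f)$. At $f=1$ the sources vanish, so $G_i=V_i$ and $\sigma(x,e)=e^\top\Gamma e$. This is nonzero for some $e$. □
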